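\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\FM}{\mathrm{FM}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\bn}{\mathbf n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{An Unconditional Cost--Routing Law\\ Wherever Flow Matching Meets Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite target, Flow Matching (FM) and Optimal Transport (OT) each route Gaussian noise to atoms. Han and Lee showed that rotating one corner of a square separates the two routings at first order and their costs only at second order, assuming three unproved hypotheses on the FM boundaries. Does this law need those hypotheses, or the square? It needs neither. We prove it at every finite target where FM and OT agree, in every dimension and for all perturbations of the atoms and weights. The remainders are a full order smaller than the main terms, up to logarithms. For at least three atoms in dimension at least two, both coefficients are positive outside a proper subspace of perturbations. For the hypercube we determine this subspace, and we find the order of both gaps for every nearby target.
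\end{abstract}

\noindent\textbf{Keywords:} Flow Matching, Semi-Discrete Optimal Transport

\section{Introduction}

Flow Matching (FM) turns Gaussian noise into data by integrating a velocity field \cite{lipman,liu}. If the data law has finitely many atoms, the exact flow divides the noise space into one cell per atom. Quadratic Optimal Transport (OT) does the same with polyhedral cells, and the two partitions can differ \cite{pierret}. The difference is measured by the probability $D$ that a noise sample is routed differently, or by the excess $\Delta C$ of the FM cost over the optimal cost.

Han and Lee \cite{hanlee} compared these quantities for four equally weighted atoms at the corners of a square, one of which is rotated by an angle $\theta$. Their main result is
\begin{equation}\label{eq:HL}
D(\theta)=A|\theta|+o(|\theta|),\qquad \Delta C(\theta)=B\theta^2+o(\theta^2),\qquad A,B>0 .
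\end{equation}
It is conditional on three hypotheses about the terminal boundaries. The terminal limit must commute with differentiation (A1). Outside a region of size $O(|\theta|)$ the disagreement must consist of four strips (A2). The boundary displacements must have an integrable envelope (A3). Their higher-dimensional statement concerns the same planar family, embedded in $\R^d$.

We ask: \textbf{does this law hold unconditionally, at every target where FM and OT agree?} Agreement of the unperturbed target is necessary for \eqref{eq:HL}. We show that it suffices for the expansions. Our results are the following.

(i) We prove \textbf{the law at every such target}, for all perturbations $h$ of positions and weights. The remainders are $O(|h|^2)$ for $D$ and $O(|h|^3)$ for $\Delta C$, up to logarithms (Theorem~\ref{thm:law}). In particular, \eqref{eq:HL} holds without A1--A3 (Corollary~\ref{cor:square}).
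(ii) We prove that \textbf{both coefficients are positive in almost every direction}, except in the cases of two atoms or one dimension, where FM is always optimal (Theorem~\ref{thm:positive}).
(iii) At the hypercube we find \textbf{all exceptional directions}, and we prove $\Delta C\asymp D^2$ on a whole neighborhood (Theorem~\ref{thm:cube}).

\section{Related Work}

\textbf{Exact FM dynamics.}
After rescaling, the FM map is the heat-flow map of Kim and Milman \cite{km}, which is not optimal in general \cite{tanana,ls}. Pierret et al.\ \cite{pierret} studied its semi-discrete cells. Late-time capture of trajectories by atoms is known \cite{wan,pierret,biccari}, and we prove the versions we need. Chewi et al.\ \cite{cep} stop the flow early, at the price of a logarithm, to prove stability at regular targets. We also stop early, but our maps are discontinuous and we need the leading coefficient. From Han and Lee \cite{hanlee} we take the rescaled flow, the finite-horizon response, the strip calculation and the explicit response of the square.

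\head{Perturbation of semi-discrete OT.}
The derivatives of the OT cell masses are known \cite{kmt,gkl}, so the OT half of our comparison is essentially classical. Expansions by integrals over facets appear in \cite{ans,sgk}. Bo\"it\'e et al.\ \cite[Proposition 3.4]{bdn} bound the squared Wasserstein distance from any plan to the optimal plan by a multiple of $\sqrt{\Delta C}$. Such a bound limits the excess cost from below. An upper bound $\Delta C\lesssim D^2$ fails for general couplings and requires control of the FM cells.

\section{Method}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:response} computes how the boundaries move. Section~\ref{sec:law} derives the law, and Section~\ref{sec:positive} shows that its coefficients do not vanish identically.

We do not verify A1--A3. We stop the flow at a horizon of order $\sqrt{\log(1/|h|)}$, when nearly every sample has chosen its atom. The backward flow is nonexpansive, so its derivatives at that horizon cost only logarithms. The forward flow can expand by a power of $1/|h|$. The main step, Lemma~\ref{lem:area}, shows that this does not happen to the area of the cell boundaries.

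\subsection{Setup}\label{sec:setup}

Let $\gamma$ be the standard Gaussian law on $\R^d$, with density $\phi$, and let $Z\sim\gamma$. The target is $\nu=\sum_{i=1}^Nw_i\delta_{a_i}$, with distinct atoms and positive weights. We assume $d,N\ge2$. A small vector $h=(b_i,\omega_i)_{i\le N}\in(\R^d\times\R)^N$ perturbs the target to
\[
a_i^h=a_i+b_i,\qquad w_i^h=w_ie^{\omega_i}\Big/\sum_kw_ke^{\omega_k}.
\]
We drop the superscript when $h=0$. Constants $c,C>0$ may depend on $\nu$ and $d$ and may change between lines. $\Ball_R$ is the ball of radius $R$ about the origin.

FM uses the interpolation $(1-t)Z+tX$, where $X$ has the target law and is independent of $Z$. In the variables $u=t/(1-t)$ and $y=x/(1-t)$, its trajectories $x(t)$ solve
\begin{equation}\label{eq:flow}
y'=m^h(u,y):=\sum_ip_i^h(u,y)a_i^h,\qquad p_i^h(u,y)=\frac{w_i^h\phi(y-ua_i^h)}{\sum_kw_k^h\phi(y-ua_k^h)} .
\end{equation}
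The flow $\Phi_u^h$ is a diffeomorphism of $\R^d$. By the continuity equation it sends $\gamma$ to the law $\rho_u^h$ of $Z+uX$. We set $k_\FM^h(z)=i$ if $\Phi_u^h(z)/u\to a_i^h$. Lemma~\ref{lem:early} shows that this defines $k_\FM^h$ almost everywhere. Its law is then $w^h$.

The OT routing $k_\OT^h(z)$ maximizes the score $\ell_i^h(z)=a_i^h\cdot z+\psi_i^h$. Here $\psi^h$ is the unique vector of sum zero for which this routing has law $w^h$ \cite{brenier}. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
D(h)&=\gamma(k_\FM^h\ne k_\OT^h),\\
\Delta C(h)&=\tfrac12\mathbb E|Z-a^h_{k_\FM^h}|^2-\tfrac12\mathbb E|Z-a^h_{k_\OT^h}|^2
=\mathbb E\big[\ell^h_{k_\OT^h}(Z)-\ell^h_{k_\FM^h}(Z)\big].
\end{aligned}
\end{equation}
The last equality holds because the two routings have the same law.

\head{Agreement targets.}
Throughout, $\nu$ is an \emph{agreement target}, meaning that $D(0)=0$. Collinear targets are examples, since a one-dimensional flow is monotone. Orthogonal products of agreement targets are examples, since both routings factor. So is the uniform law on an orbit of a finite reflection group, such as the vertex set of a regular polytope. Indeed, the flow commutes with the group and so preserves each chamber. The closed chamber contains exactly one atom, and that atom is nearest to all its points. Our proofs use no classification of agreement targets.

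\head{Cells and facets.}
Let $L_i=\{\ell_i=\max_k\ell_k\}$. Write $i\sim j$ if $F_{ij}=L_i\cap L_j$ has dimension $d-1$. This defines a connected graph. The normal $\bn_{ij}=(a_i-a_j)/|a_i-a_j|$ points into $L_i$. On facets, $dx$ denotes surface measure and $d\sigma=\phi\,dx$. If $a_j=ta_i+(1-t)a_k$ with $0<t<1$, then
\begin{equation}\label{eq:collinear}
\ell_j-t\ell_i-(1-t)\ell_k\ \text{ is a positive constant,}
\end{equation}
because $L_j$ has positive measure. In particular, each facet of $L_i$ is $F_{ij}$ for exactly one $j$.

\subsection{Boundary response to an arbitrary perturbation}\label{sec:response}

\textbf{FM response.}
Put $J_u=\nabla\Phi_u$. The derivative of $m^h$ at $0$ in the direction $h$ is
\[
\dot m=\sum_kp_k\Big[b_k+(a_k-m)\big(\omega_k+u(y-ua_k)\cdot b_k\big)\Big].
\]
For a horizon $H\ge1$ and $x\in F_{ij}$, define
\begin{equation}\label{eq:SH}
S^H_{ij}(x)=-\int_0^H\bn_{ij}\cdot J_u(x)^{-1}\dot m(u,\Phi_ux)\,du .
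\end{equation}
Three estimates will show that this is the displacement of the FM boundary.

\begin{lemma}\label{lem:early}
Let $\delta=\frac18\min_{i\ne j}|a_i-a_j|$, $|h|\le\delta/2$ and $H\ge1$. Outside a set of $\gamma$-measure at most $Ce^{-cH^2}$, the index $k=k_\FM^h(z)$ exists, $|\Phi_H^hz-Ha_k^h|\le\delta H$, and $p_k^h(H,\Phi^h_Hz)\ge1-Ce^{-cH^2}$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ so that $\eta|a_i^h-a_j^h|\le\delta$ for all $i,j,h$, and let $u_n=(1+\eta)^nH$. Outside a set of measure $\sum_{n\ge0}\gamma(|z|>\delta u_n)\le Ce^{-cH^2}$, every $y(u_n)$ is within $\delta u_n$ of some $u_na_{k_n}^h$. Since $y'$ is an average of atoms, $|y(u)-ua_{k_n}^h|\le2\delta u$ on $[u_n,u_{n+1}]$. The atoms are at least $7\delta$ apart, so all $k_n$ equal one index $k$. For $u\ge H$ and $l\ne k$ we get $|y(u)-ua_l^h|\ge5\delta u$. Hence $p_l^h\le Ce^{-10\delta^2u^2}$ and $y'\to a_k^h$.
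\end{proof}

\begin{lemma}\label{lem:back}
For $u\le v$, the singular values of $J_vJ_u^{-1}$ are at least $1$. For $H\ge1$, both $J_H$ and $\nabla J_H$ are bounded by $e^{CH^2}$. The map $\Psi^h=(\Phi_H^h)^{-1}$ is $1$-Lipschitz, and its first and second derivatives in $(y,h)$ are bounded by $C(H+|y|)^C$.
\end{lemma}

\begin{proof}
The matrix $\nabla_ym^h$ is $u$ times the covariance of the atoms under $p^h$, so it is positive semidefinite. Any solution of $\xi'=(\nabla_ym^h)\xi+f$ therefore satisfies
\[
|\xi(u)|\le|\xi(v)|+\int_u^v|f|\qquad(u\le v).
\]
With $f=0$ this gives the singular value and Lipschitz bounds. Along the backward trajectory from $(H,y)$, the first two derivatives of $m^h$ in $(y,h)$ are at most $C(H+|y|)^C$. Apply the inequality to the first variational equations, and then to the second. This bounds the derivatives of $\Psi^h$. The forward bounds follow from Gr\"onwall's inequality, since $|\nabla_ym|\le Cu$ and $|\nabla_y^2m|\le Cu^2$.
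\end{proof}

Since $\|J_u^{-1}\|\le1$ and $|\Phi_ux|\le|x|+Cu$, we also have
\begin{equation}\label{eq:Sbound}
|S_{ij}^H(x)|\le\int_0^H|\dot m(u,\Phi_ux)|\,du\le C|h|(H+|x|)^3 .
\end{equation}

On a facet with normal $\bn$, the map $\Phi_H$ multiplies area by $\mathcal J_H=|J_H^{-\top}\bn|\det J_H$. Lemma~\ref{lem:back} gives only $\mathcal J_H\le e^{CH^2}$. The facet is also a boundary between FM cells, and this yields a polynomial bound on average.

\begin{lemma}\label{lem:area}
For $i\sim j$ and $H\ge1$, we have $\int_{F_{ij}\cap\Ball_{2H}}\mathcal J_H\,dx\le CH^{d+1}$.
\end{lemma}

\begin{proof}
Write $F=F_{ij}$ and $\bn=\bn_{ij}$. Let $\Sigma$ be the union of the other facets of $L_i$. Take a $1$-Lipschitz cutoff $\chi_0$ with values in $[0,1]$, equal to $1$ on $\Ball_{2H}$ and to $0$ outside $\Ball_{3H}$. Put
\[
\chi=\chi_0\min\{1,e^{MH^2}\dist(\cdot,\Sigma)\}.
\]
The other facets lie in hyperplanes different from that of $F$. So the part of $F\cap\Ball_{2H}$ where $\chi<1$ has area at most $CH^de^{-MH^2}$. For a large constant $M$, it contributes $O(1)$ to the integral.

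Consider the Lipschitz vector field
\[
W=\chi\,(\det J_H)\,J_H^{-1}\frac{J_H^{-\top}\bn}{|J_H^{-\top}\bn|}.
\]
It vanishes on $\Sigma$ and satisfies $W\cdot\bn=\chi\mathcal J_H$. By Lemma~\ref{lem:back}, $|\dv W|\le e^{CH^2}$.

Let $V=M'H$ and $f(z)=p_i(V,\Phi_Vz)$. Agreement and Lemma~\ref{lem:early} give $\|f-1_{L_i}\|_{L^1(\gamma)}\le Ce^{-cV^2}$. Also $1/\phi\le e^{CH^2}$ on $\Ball_{3H}$. For a large constant $M'$, the divergence theorem and an integration by parts therefore give
\[
\int_F\chi\mathcal J_H\,dx=-\int_{L_i}\dv W\,dz=O(1)-\int f\dv W\,dz
=O(1)+\int\nabla_yp_i(V,\Phi_Vz)\cdot J_VW\,dz .
\]
All singular values of $J_VJ_H^{-1}$ are at least $1$, so its norm is at most its determinant. Hence $|J_VW|\le\det J_V$. Since $|\nabla_yp_i|\le CV$, the last integral is at most $CV\operatorname{vol}(\Phi_V\Ball_{3H})\le CH^{d+1}$.
\end{proof}

\head{OT response.}
Let $\bar x_{ij}$ be the $\sigma$-barycenter of $F_{ij}$, and let $\kappa_{ij}=\sigma(F_{ij})/|a_i-a_j|$. The Laplacian $(\mathsf Lv)_i=\sum_{j\sim i}\kappa_{ij}(v_i-v_j)$ is invertible on vectors of sum zero. Let $\zeta$ be the solution of sum zero of
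\begin{equation}\label{eq:zeta}
(\mathsf L\zeta)_i=w_i\Big(\omega_i-\sum_kw_k\omega_k\Big)-\sum_{j\sim i}\kappa_{ij}(b_i-b_j)\cdot\bar x_{ij},
\end{equation}
and define
\begin{equation}\label{eq:SOT}
S^\OT_{ij}(x)=-\frac{(b_i-b_j)\cdot x+\zeta_i-\zeta_j}{|a_i-a_j|}.
\end{equation}

\head{Strips.}
Let $\eps>0$ be small. We write $\Ot(\eps^k)$ for a quantity bounded by $C\eps^k\log^C(1/\eps)$. Put
\[
R=K\sqrt{\log(1/\eps)},\qquad\lambda=\eps R^{C_0},
\]
where $K$ and $C_0$ are any sufficiently large constants. Define
\[
F'_{ij}=\{x\in F_{ij}\cap\Ball_R:\dist(x,L_k)>4\lambda\text{ for all }k\ne i,j\},\qquad
T_{ij}=\{x+s\bn_{ij}:x\in F'_{ij},\ |s|\le\lambda\}.
\]
The strips $T_{ij}$ of different facets are disjoint.

At a point within $5\lambda$ of three cells, their three scores differ by $O(\lambda)$. By \eqref{eq:collinear}, the three atoms are not collinear. The point is thus within $O(\lambda)$ of a fixed affine subspace of codimension two. Together with the Gaussian tail bound, this has two consequences.
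\begin{itemize}
\item[(S1)] Outside a set of $\gamma$-measure $\Ot(\eps^2)$, every point lies in a strip, or lies in $\Ball_R$ at distance more than $\lambda$ from all facets.
\item[(S2)] $\int_{F_{ij}\setminus F'_{ij}}(R+|x|)^6\,d\sigma=\Ot(\eps)$.
\end{itemize}
Let $S=(S_{ij})$ be functions on the facets with $S_{ji}=-S_{ij}$ and $|S_{ij}(x)|\le C\eps(R+|x|)^3$. The routing $k[S]$ sends $x+s\bn_{ij}\in T_{ij}$ to $i$ if $s>S_{ij}(x)$, and to $j$ if $s<S_{ij}(x)$. Outside the strips it is the unperturbed routing. On a strip, $\phi(x+s\bn_{ij})=(1+\Ot(\eps))\phi(x)$. Fubini's theorem and (S2) give
\begin{align}
\gamma(k[S]=i)&=w_i-\sum_{j\sim i}\int_{F_{ij}}S_{ij}\,d\sigma+\Ot(\eps^2),\label{eq:mass}\\
\gamma(k[S]\ne k[S'])&=\sum_{F_{ij}}\int_{F_{ij}}|S_{ij}-S'_{ij}|\,d\sigma+\Ot(\eps^2).\label{eq:diff}
\end{align}
Sums over $F_{ij}$ count each facet once.

\begin{lemma}\label{lem:FM}
Let $|h|\le\eps$ and $R\le H\le2R$. Then $\gamma(k_\FM^h\ne k[S^H])=\Ot(\eps^2)$. Moreover, outside a set of $\gamma$-measure $O(\eps^8)$, we have $z\in\Ball_R$ and $\dist(z,L_{k_\FM^h(z)})\le\lambda$.
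\end{lemma}

\begin{proof}
\emph{Step 1: the perturbed cells are nearly images of the original cells.}
Let $G=\Psi^h\circ\Phi_H$, and let $U_i$ be the ball of radius $3\delta H$ about $Ha_i$. Lemma~\ref{lem:early}, applied at $h$ and at $0$, gives
\[
\gamma\big(\{k_\FM^h=i\}\triangle\Psi^hU_i\big)+\rho_H(U_i\triangle\Phi_HL_i)\le Ce^{-cH^2}.
\]
By Cauchy--Schwarz, $\gamma(E-v)\le e^{|v|^2/2}\gamma(E)^{1/2}$ for every Borel set $E$. Since $H|h|\le1$, it follows that $\gamma(\Psi^hE)=\rho_H^h(E)\le C\rho_H(E)^{1/2}$. For large $K$ we conclude that
\begin{equation}\label{eq:image}
\gamma\big(\{k_\FM^h=i\}\triangle G(L_i)\big)\le\eps^8 .
\end{equation}

Write $\Psi^h=\Psi^0+P+Q$, where $P$ is the term linear in $h$. By Lemma~\ref{lem:back}, for $|y|\le CR$,
\begin{equation}\label{eq:PQ}
P,\ \nabla P,\ \nabla Q=\Ot(\eps),\qquad Q=\Ot(\eps^2).
\end{equation}
The variational equation gives $P(\Phi_Hx)=-\int_0^HJ_u^{-1}\dot m\,du$, so $\bn_{ij}\cdot P(\Phi_Hx)=S_{ij}^H(x)$. We have
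\[
Gz-z=(P+Q)(\Phi_Hz),\qquad z-G^{-1}z=(P+Q)(\Phi_H^hz).
\]
For large $C_0$, both $G$ and $G^{-1}$ thus move points of $\Ball_{2R}$ by at most $\lambda$, and $|S^H_{ij}|\le\lambda$ there. With \eqref{eq:image}, this proves the second assertion. By (S1), it also proves the first assertion outside the strips.

\emph{Step 2: straightening the boundary sweeps little volume.}
Fix a facet $F=F_{ij}$ with normal $\bn$. Formula \eqref{eq:SH} defines $S^H_{ij}$ on the whole hyperplane of $F$. For $x$ in this hyperplane, put
\[
G_0(x+s\bn)=x+(s+S_{ij}^H(x))\bn,\qquad G_t=(1-t)G_0+tG\quad(0\le t\le1).
\]
On $F$ we have $G_t(x)=x+\big[(1-t)\bn\bn^\top P+t(P+Q)\big](\Phi_Hx)$. Let $\mathcal N$ be the image of $[0,1]\times(F\cap\Ball_{2R})$ under $(t,x)\mapsto G_t(x)$.

At a given $x$, choose an orthonormal basis $\tau_1,\dots,\tau_{d-1}$ of $\bn^\perp$ such that the vectors $J_H\tau_l$ are orthogonal. Their lengths $\mu_l$ are at least $1$, and $\prod_l\mu_l=\mathcal J_H$. By \eqref{eq:PQ},
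\[
|\partial_tG_t|=\Ot(\eps),\quad \bn\cdot\partial_tG_t=\Ot(\eps^2),\qquad
|\partial_{\tau_l}G_t|\le2\mu_l,\quad \bn\cdot\partial_{\tau_l}G_t=\Ot(\eps)\mu_l .
\]
Expanding along the normal row, the Jacobian determinant of $(t,x)\mapsto G_t(x)$ is $\Ot(\eps^2)\mathcal J_H$. The area formula and Lemma~\ref{lem:area} give $\operatorname{vol}(\mathcal N)=\Ot(\eps^2)$.

\emph{Step 3: points that are not swept keep their side.}
Let $z=x+s\bn\in T_{ij}\setminus\mathcal N$. The closed ball of radius $4\lambda$ about $x$ meets only $L_i$ and $L_j$. Let $\Omega$ be the open half-ball inside $L_i$. Each $G_t$ moves points of $\overline\Omega$ by at most $\lambda$, so $z$ is not in the image of the round part of $\partial\Omega$. It is not in the image of the flat part either, since $z\notin\mathcal N$. The Brouwer degree $\deg(G_t,\Omega,z)$ is therefore independent of $t$.

Both $G_0$ and $G$ are diffeomorphisms. Hence $z\in G(\Omega)$ if and only if $z\in G_0(\Omega)$, that is, if and only if $s>S_{ij}^H(x)$. If $z\notin G(\Omega)$, then $G^{-1}z$ lies in the other half-ball, inside $L_j$. With \eqref{eq:image}, this proves the first assertion on the strips.
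\end{proof}

\begin{lemma}\label{lem:OT}
Let $|h|\le\eps$. Then $\psi^h=\psi+\zeta+\Ot(\eps^2)$ and $\gamma(k_\OT^h\ne k[S^\OT])=\Ot(\eps^2)$. On $T_{ij}$,
\begin{equation}\label{eq:score}
(\ell_i^h-\ell_j^h)(x+s\bn_{ij})=|a_i-a_j|\big(s-S_{ij}^\OT(x)\big)+\Ot(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\psi^h$ are bounded, because the cell masses are bounded below. Any limit point as $h\to0$ produces the masses $w$ and so equals $\psi$. Thus $\xi=\psi^h-\psi$ tends to $0$.

Build the strips first with $\eps_1=\eps+|\xi|$ in place of $\eps$. Moving from $z$ toward a fixed interior point of $L_k$ shows that
\[
\dist(z,L_k)\le C(1+|z|)\big(\max_l\ell_l(z)-\ell_k(z)\big).
\]
On $\Ball_{2R}$ the scores change by $O(\eps_1R)$, so there $\dist(z,L_{k_\OT^h(z)})\le C\eps_1R^2\le\lambda$. Points of $\Ball_R$ farther than $\lambda$ from all facets therefore keep their atom, and points of $T_{ij}$ go to $i$ or $j$.

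Let $S^\xi$ be given by \eqref{eq:SOT} with $\xi$ in place of $\zeta$. Direct substitution gives \eqref{eq:score} with $S^\xi$, the error being $s(b_i-b_j)\cdot\bn_{ij}=\Ot(\eps_1^2)$. With (S1), we get $\gamma(k_\OT^h\ne k[S^\xi])=\Ot(\eps_1^2)$.

Since $k_\OT^h$ has law $w^h$, equations \eqref{eq:mass} and \eqref{eq:zeta} give $\mathsf L(\xi-\zeta)=\Ot(\eps_1^2)$. As $\zeta=O(\eps)$ and $\eps_1\to0$, this forces $\eps_1=O(\eps)$ and $\xi=\zeta+\Ot(\eps^2)$. The same argument with the strips for $\eps$ now gives the remaining claims.
\end{proof}

\subsection{Routing at first order, cost at second order}\label{sec:law}

\begin{theorem}[Unconditional separation law]\label{thm:law}
Let $\nu$ be any agreement target. On each facet, $S_{ij}^H$ converges in $L^2(\sigma)$ to a function $S_{ij}^\FM$, linear in $h$, and
\begin{equation}\label{eq:conv}
\|S_{ij}^H-S_{ij}^\FM\|_{L^2(\sigma)}\le C|h|e^{-cH^2}.
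\end{equation}
Put $q_{ij}=S_{ij}^\FM-S_{ij}^\OT$ and
\[
A(h)=\sum_{F_{ij}}\int_{F_{ij}}|q_{ij}|\,d\sigma,\qquad
B(h)=\frac12\sum_{F_{ij}}|a_i-a_j|\int_{F_{ij}}q_{ij}^2\,d\sigma .
\]
Then, as $h\to0$,
\begin{equation}\label{eq:law}
D(h)=A(h)+O\Big(|h|^2\log^C\frac1{|h|}\Big),\qquad
\Delta C(h)=B(h)+O\Big(|h|^3\log^C\frac1{|h|}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Convergence.} Let $H$ be large and $H\le H'\le2H$. Choose $\eps=e^{-H^2/K^2}$, so that $R=H$, and take $|h|=\eps$. By Lemma~\ref{lem:FM}, $k[S^H]$ and $k[S^{H'}]$ approximate the same routing. So \eqref{eq:diff} gives $\|S_{ij}^H-S_{ij}^{H'}\|_{L^1(\sigma)}=\Ot(\eps^2)$. By linearity, this norm is at most $C|h|e^{-cH^2}$ for every $h$. By \eqref{eq:Sbound}, the $L^3(\sigma)$ norm is at most $C|h|H^3$. Interpolation bounds the $L^2(\sigma)$ norm by $C|h|e^{-cH^2}$, with a smaller $c$. Summing over dyadic horizons proves \eqref{eq:conv}.

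Now let $\eps=|h|$ and $H=R$. Enlarge $K$ so that the right side of \eqref{eq:conv} is $O(\eps^2)$.

\emph{Routing.} Lemmas~\ref{lem:FM} and~\ref{lem:OT} give $D(h)=\gamma(k[S^H]\ne k[S^\OT])+\Ot(\eps^2)$. Apply \eqref{eq:diff} and \eqref{eq:conv}.

\emph{Cost.} The score difference in \eqref{eq:defs} is at most $C(1+|z|)$. By Cauchy--Schwarz, the exceptional set of measure $O(\eps^8)$ in Lemma~\ref{lem:FM} contributes $O(\eps^4)$. Elsewhere $z\in\Ball_R$ lies within $\lambda$ of $L_{k_\FM^h(z)}$, so the score difference is $\Ot(\eps)$. The score difference between $k[S^\OT]$ and $k[S^H]$ is also $\Ot(\eps)$, and it vanishes outside the strips. We may thus replace the two routings by $k[S^\OT]$ and $k[S^H]$, with error $\Ot(\eps)\cdot\Ot(\eps^2)$.

These two routings differ between the graphs of $S_{ij}^\OT$ and $S_{ij}^H$. By \eqref{eq:score}, the score difference there is $|a_i-a_j|\,|s-S_{ij}^\OT(x)|+\Ot(\eps^2)$. Integrating in $s$ and using (S2),
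\[
\Delta C(h)=\frac12\sum_{F_{ij}}|a_i-a_j|\int_{F_{ij}}(S_{ij}^H-S_{ij}^\OT)^2\,d\sigma+\Ot(\eps^3).
\]
By \eqref{eq:conv}, replacing $S^H$ by $S^\FM$ changes the sum by $O(\eps^3)$.
\end{proof}

\subsection{Positivity of the coefficients}\label{sec:positive}

The seminorm $A$ and the quadratic form $B$ vanish on the same linear subspace,
\[
\mathcal K=\{h:q_{ij}=0\text{ almost everywhere on every facet}\}.
\]
For $h\notin\mathcal K$, Theorem~\ref{thm:law} gives $\Delta C(\theta h)/D(\theta h)^2\to B(h)/A(h)^2\in(0,\infty)$ as $\theta\to0$. Such directions exist for the following reason. Far from the origin, an FM boundary ignores atoms that do not compete there. An OT boundary still responds to them, through the mass constraints.

\begin{theorem}\label{thm:positive}
For every agreement target with $N\ge3$ and $d\ge2$, the subspace $\mathcal K$ is proper.
\end{theorem}

\begin{proof}
Suppose first that the atoms are collinear, and number them in order along their line. Let $\bn=\bn_{12}$, let $b_N=e$ be a unit vector orthogonal to $\bn$, and let all other entries of $h$ vanish. The posterior depends on $y$ only through $\bn\cdot y$, and $(\Phi_ux-ua_N)\cdot e=x\cdot e$. Also $J_u^{-\top}\bn$ is a positive multiple of $\bn$. Hence
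\[
S_{12}^H(x)=(x\cdot e)\int_0^H|J_u^{-\top}\bn|\;u\,p_N\;\bn\cdot(m-a_N)\,du .
\]
The integrand is positive and independent of $x\in F_{12}$. So $S_{12}^\FM$ is not constant, whereas $S_{12}^\OT$ is.

Now suppose that the atoms are not collinear. Let $E$ index the atoms on an edge of their convex hull. Let $i\in E$ be an endpoint and let $j\in E$ be the next atom. Choose a unit vector $e$ such that $e\cdot a_k$ is maximal exactly for $k\in E$, and a $(d-1)$-dimensional disc $\mathcal O\subset\{\ell_i=\ell_j\}$. By \eqref{eq:collinear}, for all large $\beta$,
\begin{equation}\label{eq:far}
\mathcal O+\beta e\subset F_{ij},\qquad\dist(\mathcal O+\beta e,L_k)\ge c\beta\quad(k\notin E).
\end{equation}
Thus $i\sim j$. Again by \eqref{eq:collinear}, $i$ has no other neighbor in $E$.

\emph{Step 1: atoms outside $E$ have small posterior.}
We claim that, for some $\eta>0$ and all large $\beta$,
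\begin{equation}\label{eq:small}
p_k(u,\Phi_ux)\le Ce^{-\eta\beta u}\qquad(k\notin E,\ x\in\mathcal O+\beta e,\ u\ge0).
\end{equation}
Fix $k\notin E$ and put $g_l(u,y)=(a_k-a_l)\cdot\big(y-u(a_k+a_l)/2\big)$ for $l\ne k$. Then $p_k/p_l=(w_k/w_l)e^{ug_l}$. It suffices to show that $\min_lg_l\le-\eta\beta$ at $y=\Phi_ux$. Since $y=x+O(u)$, this holds with $l=i$ for $u\le c_1\beta$, if $c_1$ and $\eta$ are small.

Suppose it fails at some $u\ge c_1\beta$. Put
\[
\tilde y=(1-t)y+tua_k,\qquad t=\frac{4\eta\beta}{u\min_{l\ne k}|a_k-a_l|^2}.
\]
For small $\eta$ we have $t\le1$. Then $g_l(u,\tilde y)\ge\eta\beta>1$ for all $l\ne k$. Also $|\tilde y-y|\le C\eta\beta$, with $C$ independent of $\eta$.

At large times, $m=a_k+O(e^{-u})$ wherever all $g_l>1$. There $g_l'=\frac12|a_k-a_l|^2+O(e^{-u})>0$ along the flow. So this open region is forward invariant, and its points are routed to $k$. A neighborhood of $\Phi_u^{-1}\tilde y$ is therefore routed to $k$, and agreement gives $\Phi_u^{-1}\tilde y\in L_k$. As $\Phi_u^{-1}$ is $1$-Lipschitz, $\dist(x,L_k)\le C\eta\beta$. This contradicts \eqref{eq:far} for small $\eta$, and proves \eqref{eq:small}.

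If $h$ is supported outside $E$, then \eqref{eq:Sbound} and \eqref{eq:small} give, on $\mathcal O+\beta e$ and for every $H$,
\[
|S_{ij}^H|\le C|h|\int_0^\infty(1+u\beta+u^2)e^{-\eta\beta u}\,du\le C|h|/\beta .
\]
For such $h$, the function $S_{ij}^\OT$ is constant. Assume for contradiction that $\mathcal K$ is the whole space. Letting $\beta\to\infty$, we get $\zeta_i=\zeta_j$ for every $h$ supported outside $E$.

\emph{Step 2: OT responds to some atom outside $E$.}
Let $v$ solve $\mathsf Lv=1_{\{i\}}-1_{\{j\}}$ with $\sum_kw_kv_k=0$. By \eqref{eq:zeta},
\[
\zeta_i-\zeta_j=v\cdot\mathsf L\zeta=\sum_kw_kv_k\omega_k-\sum_kb_k\cdot\sum_{l\sim k}\kappa_{kl}(v_k-v_l)\bar x_{kl}.
\]
For $k\notin E$ the coefficients of $\omega_k$ and $b_k$ vanish, and $(\mathsf Lv)_k=0$. Hence, for $k\notin E$,
\begin{equation}\label{eq:affine}
v_k=0,\qquad\sum_{l\sim k}\kappa_{kl}v_lf(\bar x_{kl})=0\quad\text{for every affine function }f .
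\end{equation}
The minimum principle for $\mathsf L$ gives $v_j=\min v\le0$. On $E\setminus\{i,j\}$ the function $v$ is harmonic, and this set is not adjacent to $i$. The maximum principle gives $v\le0$ there. So $v_l\le0$ for all $l\ne i$. Since $v\ne0$ has mean zero, $v_i>0$.

The vertex $a_i$ lies on a second edge of the hull, so $i$ has a neighbor $k\notin E$. The function $f=\ell_k-\ell_i$ vanishes at $\bar x_{ki}$ and is positive at the barycenters of the other facets of $L_k$. By \eqref{eq:affine}, $v_l=0$ for all $l\sim k$ other than $i$. Taking $f=1$ now gives $v_i=0$, a contradiction.
\end{proof}

\section{Explicit Cases}

We evaluate the law for the square, then for all perturbations of a hypercube, and finally for products of many squares.

\subsection{Setup}

Let $\nu$ be uniform on the atoms $a_s=(s,0)\in\R^d$, where $s\in\{\pm1\}^n$ and $2\le n\le d$. Let $Y_\beta$ solve $Y'=\tanh(uY)$ with $Y(0)=\beta$. The flow is $y_l=Y_{x_l}$ for $l\le n$, and the other coordinates stay fixed. Under the posterior, the $s_l$ are independent with means $\tanh(uy_l)$. On the hyperplane $x_1=0$, with normal $e_1$, we have $J_u^{-\top}e_1=e^{-u^2/2}e_1$. Therefore
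\begin{equation}\label{eq:cubeS}
S^\FM(x)=-\int_0^\infty e^{-u^2/2}\sum_sp_s\Big[b_{s,1}+s_1\big(\omega_s+u(y-ua_s)\cdot b_s\big)\Big]du .
\end{equation}
By dominated convergence, this function is continuous on the whole hyperplane.

\subsection{Results}

\textbf{The square.}
The family of \cite{hanlee} has equal weights on $a_1=r(1,1)$, $a_2=r(-1,1)$, $a_3=r(-1,-1)$, and the point $a_4=r(1,-1)$ rotated counterclockwise by $\theta$. Let $\varphi$ be the one-dimensional Gaussian density and $\varphi_0=\varphi(0)$. Following \cite{hanlee}, put
\[
q(\beta)=\frac{\varphi_0}2-\int_0^\infty e^{-u^2/2}g(uY_\beta)\,du,\qquad g(\tau)=\tfrac14(1-\tanh\tau)(1+\tau).
\]

\begin{corollary}\label{cor:square}
For this family, with no further hypothesis, $D(\theta)=A|\theta|+\Ot(\theta^2)$ and $\Delta C(\theta)=B\theta^2+\Ot(|\theta|^3)$, where
\[
A=4\varphi_0\int_0^\infty\varphi\,|q|\,d\beta>0,\qquad B=4r\varphi_0\int_0^\infty\varphi\,q^2\,d\beta>0 .
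\]
\end{corollary}

\begin{proof}
Scaling the atoms by $r$ preserves both routings and multiplies $\Delta C$ by $r$. So take $r=1$. The perturbation is $\theta h+O(\theta^2)$, where the only nonzero entry of $h$ is $b_4=(1,1)$.

Formula \eqref{eq:cubeS} gives $S^\FM(0,\beta)=-\int_0^\infty e^{-u^2/2}g(uY_\beta)\,du$ for all real $\beta$. Since $g(\tau)-g(-\tau)=\frac12(\tau-\tanh\tau)$,
\[
S^\FM(0,-\beta)-S^\FM(0,\beta)=\tfrac12\int_0^\infty e^{-u^2/2}(uY_\beta-Y_\beta')\,du=\beta/2 .
\]
The four $\kappa_{ij}$ are equal and $|\bar x_{ij}|=2\varphi_0$, so $\zeta=(\varphi_0,0,-\varphi_0,0)$ solves \eqref{eq:zeta}. For $\beta>0$ we get $S_{12}^\OT(0,\beta)=-\varphi_0/2$ and $S_{43}^\OT(0,-\beta)=(\beta-\varphi_0)/2$. The gap is thus $q(\beta)$ on both vertical facets.

The reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ sends $h$ to $-h$ and the vertical facets to the horizontal ones. So all four facets contribute equally in Theorem~\ref{thm:law}. Finally, $q(\beta)\to\varphi_0/2$ as $\beta\to\infty$, so $A,B>0$.
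\end{proof}

\head{The hypercube.}
Let $\mathcal P$ be the set of $h$ for which $\omega_s$ is affine in $s$ and $a_s^h=v_0+\sum_{l\le n}s_lv_l$, with $v_1,\dots,v_n$ nonzero and orthogonal. These targets are rectangular boxes with product weights, so they are agreement targets. The set $\mathcal P$ is a smooth manifold. Its tangent space $T_0\mathcal P$ consists of the $h$ with $\omega_s$ affine and $b_s=v+Ms$, where $M_{kl}=-M_{lk}$ for distinct $k,l\le n$.

\begin{theorem}\label{thm:cube}
For the hypercube, $\mathcal K=T_0\mathcal P$. Moreover, for all sufficiently small $h$,
\[
c\dist(h,\mathcal P)\le D(h)\le C\dist(h,\mathcal P),\qquad
c\dist(h,\mathcal P)^2\le\Delta C(h)\le C\dist(h,\mathcal P)^2 .
\]
\end{theorem}

Thus $\Delta C\asymp D^2$ holds even along curves on which both leading coefficients vanish.

\begin{proof}
Since $D=0$ on $\mathcal P$, Theorem~\ref{thm:law} gives $T_0\mathcal P\subset\mathcal K$.

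For the converse, note that $\mathcal K$ is invariant under sign changes of the first $n$ coordinates. It therefore splits according to the characters $s_V=\prod_{l\in V}s_l$, for $V\subset\{1,\dots,n\}$. With the convention $s_l=1$ for $l>n$, it suffices to consider $h\in\mathcal K$ of the form
\[
\omega_s=\mu s_V,\qquad b_{s,l}=\alpha_ls_ls_V\quad(l\le d).
\]
If $V=\emptyset$, then $h\in T_0\mathcal P$. Otherwise, say $1\in V$. By symmetry $\zeta_s=\zeta_*s_V$, and on $x_1=0$,
\begin{equation}\label{eq:cubeOT}
S^\OT(x)=-\Big(\zeta_*+\sum_{2\le l\le n}\alpha_l|x_l|+\sum_{l>n}\alpha_lx_l\Big)\prod_{l\in V\setminus\{1\}}\operatorname{sgn}x_l .
\end{equation}

\emph{Case $|V|\ge2$.} The function \eqref{eq:cubeOT} equals the continuous function $S^\FM$ almost everywhere. For $k\in V\setminus\{1\}$, continuity across $x_k=0$ forces $\zeta_*=0$ and $\alpha_l=0$ for $l\ne1,k$. If $|V|\ge3$, we vary the pair $\{1,k\}$ within $V$ and find that every $\alpha_l$ vanishes. If $V=\{1,k\}$, we subtract an infinitesimal rotation, which lies in $T_0\mathcal P$, to make $\alpha_k=0$. In both cases $S^\OT=0$ on $x_1=0$, and \eqref{eq:cubeS} gives
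\[
\int_0^\infty e^{-u^2/2}\big[\mu+\alpha_1(1-u^2)\big]\Pi(u)\,du=0,\qquad \Pi(u)=\prod_{l\in V\setminus\{1\}}\tanh(uY_{x_l}).
\]
Let these $x_l$ tend to $+\infty$. Since $\int_0^\infty e^{-u^2/2}(1-u^2)\,du=0$, we get $\mu=0$. Integration by parts then gives $\alpha_1\int_0^\infty ue^{-u^2/2}\Pi'\,du=0$. For positive $x_l$ we have $\Pi'>0$, so $\alpha_1=0$.

\emph{Case $V=\{1\}$.} The components $\mu$, $\alpha_1$ and $\alpha_l$ with $l>n$ lie in $T_0\mathcal P$, so we subtract them. Then \eqref{eq:cubeS} and \eqref{eq:cubeOT} show that $\sum_{2\le l\le n}\alpha_lf(|x_l|)$ is constant, where
\[
f(\beta)=\int_0^\infty e^{-u^2/2}uY_\beta\tanh(uY_\beta)\,du-\beta
=\int_0^\infty e^{-u^2/2}\big[u(Y_\beta-\beta)-uY_\beta(1-\tanh(uY_\beta))\big]du .
\]
Here $f(0)=0$. As $\beta\to\infty$ we have $Y_\beta-\beta\to u$, and dominated convergence gives $f(\beta)\to\sqrt{\pi/2}$. So $f$ is not constant, and every $\alpha_l$ vanishes. This proves $\mathcal K=T_0\mathcal P$.

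\emph{The two-sided bounds.} Apply Theorem~\ref{thm:law} at base points $h_0\in\mathcal P$ near $0$, with coefficients $A_{h_0}$ and $B_{h_0}$. The constants in its proof are uniform over these bases. Indeed, the atoms stay bounded and separated, every triple stays away from being collinear, and the weights stay bounded below. The cells are orthants that move continuously by a rigid motion, so $\mathsf L$ is uniformly invertible. The potentials are uniformly continuous near $0$.

For fixed $H$, the responses $S^H$ and $S^\OT$ depend continuously on $h_0$. By \eqref{eq:Sbound} and the uniform estimate \eqref{eq:conv}, so do $A_{h_0}$ and $B_{h_0}$. Since $\mathcal K=T_0\mathcal P$, compactness shows that both are bounded above and below by positive constants on unit normals to $\mathcal P$ at $h_0$, for small $h_0$.

Given a small $h$, let $h_0$ be a nearest point of $\mathcal P$. Then $h-h_0$ is normal to $\mathcal P$ at $h_0$. Perturbations compose additively, so \eqref{eq:law} applies at $h_0$ to $h-h_0$. Its remainders are negligible compared with $|h-h_0|$ and $|h-h_0|^2$, respectively.
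\end{proof}

\head{Almost total disagreement at vanishing excess cost.}
Take the product of $n$ copies of the target in Corollary~\ref{cor:square}, with $r=1$ and $\theta=n^{-3/4}$. For large $n$, its $4^n$ equally weighted atoms in $\R^{2n}$ are at mutual distance at least $1$. Both routings factor, so
\[
D=1-(1-D(\theta))^n\to1,\qquad\Delta C=n\,\Delta C(\theta)\sim Bn^{-1/2}\to0 .
\]

\section{Conclusion}

At every finite target where FM and OT agree, the routing gap has a first-order expansion and the cost gap has a second-order expansion. The coefficients are the $L^1$ norm and a weighted squared $L^2$ norm of one function on the facets. With at least three atoms in dimension at least two, they are positive in almost every direction. We have not classified all agreement targets, and we have determined the exceptional subspace only for hypercubes. We also do not know whether the logarithms in the remainders are needed.

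\end{document}
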